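# Rare-event analysis of many-server queues with time-varying staffing, and the validity of the infinite-server rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service systems with time-varying or overdispersed demand are routinely staffed by scheduling, at each time, a high quantile of the infinite-server occupancy. This ignores that customers who are delayed now occupy servers later. We control this effect in the first-come-first-served queue, for i.i.d. service times with finite mean that are lattice or have a bounded hazard rate.

In the first part the arrival process is arbitrary. If the Chernoff bound for the infinite-server system never exceeds $\delta$, then the true delay probability at every time $t$ is at most $\delta$ times an explicit factor. For a constant twist parameter this factor is of order $\log t$, and the logarithm cannot be removed. For Poisson input with any rate function and exponential, Pareto or lognormal service times, square-root staffing is safe once the squared safety factor is of order $\log\log(\text{horizon}\times\text{load})$. An example with exponential service times shows that this order can be necessary.

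In the second part the input is mixed Poisson. Its rate is of order $N$, is resampled every $N^{-\alpha}$ time units, and follows an arbitrary trend bounded away from zero and infinity. We assume light-tailed rates, a service-time moment of order above one, and ample staffing during an arbitrarily short opening period. For targets $\varepsilon\to0$ with $\log(1/\varepsilon)=o(N^{\min\{\alpha,1\}})$, the quantile rule has delay probability $(1+o(1))\varepsilon$, uniformly over an infinite horizon. If $\alpha\ge1$, the target is exponentially small in $N$ and the rates have all exponential moments, then the rule is optimal to within one server at every instant.

## 1. Introduction

Arrival streams in call centers, hospitals and cloud platforms follow daily patterns, and they fluctuate more than a Poisson process does. Many-server queues with such input resist exact analysis. The accepted practice, which goes back to Jennings, Mandelbaum, Massey and Whitt [10], is to staff them through their infinite-server counterparts. Let $Q_\infty(t)$ be the number of customers that would be present at time $t$ if nobody had to wait, and let $\varepsilon$ be the tolerated delay probability. One then schedules (an approximation of)
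$$s_\varepsilon(t):=\min\{k\in\mathbb N:\ \mathbb P(Q_\infty(t)\ge k)\le\varepsilon\}$$
servers. Heemskerk, Kuhn and Mandjes [6] evaluated this quantile for mixed Poisson input and a single time $t$. They asked for a rule that meets the target during an extended period, and they identified the obstacle: the staffing level at one time affects the occupancy at later times.

The actual number of customers $Q(t)$ is at least $Q_\infty(t)$. Hence no plan $s(\cdot)$ that drops below $s_\varepsilon(\cdot)$ can keep the *delay probability* $\mathbb P(Q(t)\ge s(t))$ at or below $\varepsilon$. The question is how much more is needed. We answer it in two settings. In both, the service times are i.i.d. with finite mean, and they are lattice or have a bounded hazard rate.

1. *Arbitrary input.* Nothing is assumed about the arrival process, except that it is independent of the service times. Suppose that $\mathbb E\,e^{\theta(Q_\infty(u)-s(u))}\le\delta$ for all $u\le t$. We prove that
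$$\mathbb P(Q(t)\ge s(t))\le\delta\,\big(e+\kappa\log(1+rt/\kappa)\big),$$
where $r$ and $\kappa$ are explicit and depend only on $\theta$ and the service-time distribution. A more general version lets $\theta$ vary with time.

2. *Mixed Poisson input.* We take the model of [6, 7], in which rates of order $N$ are resampled every $N^{-\alpha}$ time units, and add a trend that is bounded away from zero and infinity. The service times need a moment of order above one, and an arbitrarily short opening period is amply staffed. As $N\to\infty$ and $\varepsilon\to0$, under light-tail conditions listed in Section 5, we prove for the plan $s_\varepsilon$ that
$$\mathbb P(Q(t)\ge s_\varepsilon(t))=(1+o(1))\,\mathbb P(Q_\infty(t)\ge s_\varepsilon(t)),$$
uniformly over all $t$ after the opening period.

Earlier support for infinite-server staffing comes largely from simulation [3, 10]. For overdispersed input, the simulations in [9] show local spikes in the true delay probability. Heavy-traffic limits for time-varying queues, such as [12], concern bounded time intervals and fluctuations on the central-limit scale. Upper bounds on the delay probability for general service times were obtained by Goldberg [4] and by Goldberg and Li [5], for renewal input and a constant number of servers. As noted in [4], comparison with an infinite-server system normally yields bounds in the opposite direction. Exact tail asymptotics of $Q_\infty$ itself, without a trend, are given in [6] for $\alpha=1$ and in [8] for other $\alpha$. We know of no earlier counterpart of either result above.

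Both results rest on two relations that hold in every finite system. The first is an identity for exponential moments. It is a twisted form of Reed's decomposition [13] of $Q$ into an infinite-server term, a noise term and a convolution of the queue length. The second bounds that convolution, path by path, by the content of a single-server fluid queue. Neither relation uses stationarity.

The paper is organized as follows. Section 2 derives the two relations. Section 3 treats arbitrary input and shows that the logarithm is needed. Section 4 specializes to Poisson input and finds a law of the iterated logarithm for square-root staffing. Section 5 contains the exact asymptotics and their implications for staffing. One of these is that, in the setting of [6], more variable service times lower the required staffing in the actual queue, as was observed numerically there for the proxy.

## 2. Two relations between $Q(t)$ and $Q_\infty(t)$

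The system starts empty. Customers arrive at random epochs $0\le t_1\le t_2\le\dots$, finitely many in each bounded interval. Their service times $S_i>0$ are i.i.d. copies of $S$ and are independent of the arrivals. We assume $\mathbb ES<\infty$ and write $\bar F(x):=\mathbb P(S>x)$.

A *plan* is a deterministic measurable function $s:[0,\infty)\to\{0,1,\dots,\infty\}$. Customer $i$ starts service at
$$b_i:=\inf\{u\ge t_i:\ \#\{j<i:b_j+S_j>u\}<s(u)\}.$$
Thus customers are taken in order of arrival, and a service is not interrupted when $s$ drops. Put
$$Q(u):=\#\{i:t_i\le u<b_i+S_i\},\quad Q_\infty(u):=\#\{i:t_i\le u<t_i+S_i\},\quad q(u):=\#\{i:t_i\le u<b_i\}.$$
Functions of time are taken to vanish on the negative axis, unless stated otherwise. Let $\mathscr G_n$ be generated by the arrival process and $S_1,\dots,S_n$. The definition of $b_i$ gives the following facts.

- The $b_i$ are nondecreasing in $i$, and $b_i$ is $\mathscr G_{i-1}$-measurable.
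- Raising the plan lowers every $b_i$ (by induction on $i$), and $Q\ge Q_\infty$.
- At a service start $b$, at most $\max\{s(b),\limsup_{u\downarrow b}s(u)\}$ customers are in service.
- If someone waits at time $u$, then at least $s(u)$ customers are in service. Hence $q(u)\le(Q(u)-s(u))^+$.

Throughout we impose the following condition.

**(H)** Either $S$ has a density whose hazard rate is at most $r$, or $S$ takes values in $\{1/r,2/r,\dots\}$.

In the first case let $\mu$ be $r$ times Lebesgue measure on $(0,\infty)$. In the second let $\mu$ be counting measure on the lattice. In both cases
$$\mu(0,x]\le rx,\qquad \int\bar F(x-)\,\mu(dx)=r\,\mathbb ES.$$
Condition (H) covers deterministic, exponential, phase-type, Pareto and lognormal service times.

### 2.1. Exponential moments

For $\theta>0$ and $\tau:=e^\theta-1$, define
$$\bar F_\theta(x):=\theta^{-1}\log(1+\tau\bar F(x)).$$
This is the tail of a probability distribution $F_\theta$ on $(0,\infty)$. It satisfies
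$$\bar F\le\bar F_\theta\le(\tau/\theta)\bar F,\qquad F_\theta(dx)\le\bar F_\theta(x-)\,\mu(dx).\tag{2.1}$$
The first pair of inequalities follows from concavity of the logarithm. The last inequality is trivial in the lattice case, and otherwise follows from $y/(1+y)\le\log(1+y)$.

Fix a measurable function $\theta(\cdot)$ that is bounded away from $0$ and $\infty$ on bounded intervals. With $\theta=\theta(u)$, set
$$Y(u):=Q(u)-\int q(u-x)\,F_\theta(dx).$$
Writing $q$ as a sum of indicators gives
$$Q(u)-Y(u)=\sum_{t_i\le u}\chi_i,\qquad \chi_i:=\bar F_\theta(u-b_i)-\bar F_\theta(u-t_i)\ge0.\tag{2.2}$$
Therefore $Y=U+V$, where
$$U(u):=\sum_{t_i\le u}\big(\mathbf 1\{b_i+S_i>u\}-\bar F_\theta(u-b_i)\big),\qquad V(u):=\sum_{t_i\le u}\bar F_\theta(u-t_i).$$
Given $\mathscr G_{i-1}$, we have $\mathbb E\,e^{\theta\mathbf 1\{b_i+S_i>u\}}=1+\tau\bar F(u-b_i)$. So $e^{\theta U(u)}$ is a product of factors with conditional mean one, and the number of factors is $\mathscr G_0$-measurable. Moreover, $\mathbb E[e^{\theta Q_\infty(u)}\mid\mathscr G_0]=e^{\theta V(u)}$. This proves the first relation.

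**Proposition 2.1.** *For every plan and every $u$, with $\theta=\theta(u)$,*
$$\mathbb E[e^{\theta U(u)}\mid\mathscr G_0]=1,\qquad \mathbb E\,e^{\theta Y(u)}=\mathbb E\,e^{\theta V(u)}=\mathbb E\,e^{\theta Q_\infty(u)}.$$

### 2.2. A pathwise bound

It remains to control $Q-Y$. Let $g,h\ge0$ be locally bounded measurable functions with
$$\int\bar F_{\theta(u)}(y-)\,g(u-y)\,\mu(dy)\le h(u)\quad\text{for all }u.\tag{2.3}$$
Define
$$\xi(u):=(Y(u)-s(u)+h(u))^+,\qquad R(u):=\sup_{x\ge0}\int_{(0,x]}(\xi-g)(u-y)\,\mu(dy).$$
Thus $R$ is the content of a fluid queue that is filled by the overflow $\xi$ and drained by $g$.

For $x$ in the support of $\mu$, shift invariance of $\mu$ gives
$$R(u)\ge R(u-x)+\int_{(0,x]}(\xi-g)(u-y)\,\mu(dy).$$
Integrate this against $F_{\theta(u)}(dx)$. By Fubini's theorem, (2.1) and (2.3),
$$\int(R+\xi)(u-x)\,F_{\theta(u)}(dx)\le R(u)+h(u).$$
With $\phi:=(q-R-\xi)^+$ it follows that
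$$Q(u)-Y(u)\le R(u)+h(u)+\int\phi(u-x)\,\mu(dx).$$
Since $q\le(Q-s)^+$, this implies $\phi(u)\le\int\phi(u-x)\,\mu(dx)$. The function $\phi$ is locally bounded and vanishes on the negative axis. Hence $\phi\equiv0$, by Gronwall's lemma or, in the lattice case, by induction. We have obtained the second relation.

**Proposition 2.2.** *Under (H) and (2.3), $\ Q(u)-Y(u)\le R(u)+h(u)$ for all $u$.*

## 3. Bounds on the delay probability: arbitrary input

### 3.1. Upper bound

Fix $t$, write $\ell(u):=1/\theta(u)$, and suppose that for all $u\le t$,
$$\mathbb E\,e^{\theta(u)(Q_\infty(u)-s(u))}\le\delta,\qquad \int_{(0,u]}\bar F_{\theta(u)}(y-)\,\ell(u-y)\,\mu(dy)\le\kappa\,\ell(u).\tag{3.1}$$
The first condition says that the plan is safe according to the Chernoff bound for the infinite-server system. The second holds for some finite $\kappa>0$, which measures how quickly $\ell$ declines relative to the service times.

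Apply Proposition 2.2 on $[0,t]$ with $g=\ell/\kappa$ and $h=\ell$, and put $\xi_0:=(Y(t)-s(t)+2\ell(t))^+$. Proposition 2.1 and the inequality $z^+\le e^{z-1}$ give
$$\mathbb E\,\xi(u)\le\delta\,\ell(u),\qquad \mathbb E\,\xi_0\le e\,\delta\,\ell(t).$$
If $Q(t)\ge s(t)$, then $\xi_0+R(t)\ge\ell(t)$. Let $G(x):=\int_{(0,x]}g(t-y)\,\mu(dy)$. The supremum defining $R(t)$ is attained, so for some $x$,
$$\xi_0+\int_{(0,x]}\xi(t-y)\,\mu(dy)\ge\ell(t)+G(x).$$
Divide by the right-hand side. As $G$ is nondecreasing,
$$\mathbf 1\{Q(t)\ge s(t)\}\le\frac{\xi_0}{\ell(t)}+\int\frac{\xi(t-y)}{\ell(t)+G(y)}\,\mu(dy).$$
(This harmonic weighting resembles the one used for dependent tests in [2].) The expectation of the last integral is at most
$$\delta\kappa\int\frac{dG(y)}{\ell(t)+G(y)}\le\delta\kappa\log\Big(1+\frac{G(t)}{\ell(t)}\Big).$$
This yields the first main result.

**Proposition 3.1.** *Assume (H) and (3.1). For any arrival process independent of the service times,*
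$$\mathbb P(Q(t)\ge s(t))\le\delta\left(e+\kappa\log\Big(1+\frac1{\kappa\,\ell(t)}\int_{(0,t]}\ell(t-y)\,\mu(dy)\Big)\right).$$
*If $\theta$ is constant, one may take $\kappa=r\,\mathbb ES\,(e^\theta-1)/\theta$, and the bound is at most $\delta(e+\kappa\log(1+rt/\kappa))$.*

*Remark 1.* Only the one-dimensional distributions of $Q_\infty$ enter. In particular, the result applies to the Markov-dependent and shot-noise rates that [6] proposes for further study. ◇

### 3.2. Example

The logarithm is not an artefact of the proof. For $S\equiv1$ and $\theta\equiv1$, condition (3.1) holds with $\kappa=1$, and the bound is at most $\delta(e+\log(1+t))$.

**Proposition 3.2.** *Let $S\equiv1$, $\delta\in(0,1)$, $n\in\mathbb N$ with $n\le9/\delta$, and $t=2^n-2$. There are an arrival process and a constant plan $s$ such that $\mathbb E\,e^{Q_\infty(u)-s}\le\delta$ for all $u\le t$, while*
$$\mathbb P(Q(t)\ge s)\ge(\delta/9)\log_2(t+2).$$

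*Proof.* Put $p=\delta/9$ and take an integer $s\ge\log(1/p)$. Let $J$ equal each of $1,\dots,n$ with probability $p$, and $\infty$ otherwise. Block $i$ consists of the integers $u$ with $2^{i-1}\le t+1-u<2^i$.

At each time $u$ in block $i$, a batch of size $A_u$ arrives. Its size is $s+2$ if $i=J$, is $(s-J+i)^+$ if $i<J<\infty$, and is $0$ otherwise. Then $Q_\infty(u)=A_{\lfloor u\rfloor}$, and
$$\mathbb E\,e^{A_u-s}\le pe^2+p\sum_{k\ge1}e^{-k}+e^{-s}\le9p.$$
At most $s$ customers start service at each integer time. On $\{J<\infty\}$, summing $A_u-s$ over blocks $1,\dots,J$ therefore gives
$$Q(t)-s\ge2^J-\sum_{i<J}2^{i-1}(J-i)>0.\qquad\square$$

## 4. Bounds on the delay probability: special case of Poisson input

Let the arrivals be Poisson with a locally bounded rate $\lambda(\cdot)$. Then $Q_\infty(u)$ is Poisson with mean $m(u):=\int_0^u\lambda(u-x)\bar F(x)\,dx$. For a safety factor $\beta>0$ we consider the square-root rule
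$$s(u)=\big\lceil m(u)+\beta\sqrt{m(u)}+\beta^2/6\big\rceil.\tag{4.1}$$

### 4.1. A sufficient safety factor

Take $\theta(u)=\beta/(\sqrt{m(u)}+\beta/3)$, which is at most $3$. The inequality $e^\theta-1-\theta\le\theta^2/(2-2\theta/3)$ gives the first part of (3.1) with $\delta=e^{-\beta^2/2}$.

Suppose that the hazard rate is at most $r$ and that, for some $\kappa_F\ge\mathbb ES$ and all $u$,
$$\int_0^u\bar F(y)\sqrt{m(u-y)}\,dy\le\kappa_F\sqrt{m(u)}.\tag{4.2}$$
Since $(e^\theta-1)/\theta\le7$, the second part of (3.1) then holds with $\kappa=7r\kappa_F$.

For several standard distributions, (4.2) holds with a constant that does not depend on $\lambda(\cdot)$.

- For exponential service times, $m(u-y)\le e^{y/\mathbb ES}m(u)$, so $\kappa_F=2\,\mathbb ES$ will do.
- Suppose $\int_0^x\bar F(y)\bar F(x-y)\,dy\le c\,\bar F(x)$ for all $x$, as is the case for Pareto and lognormal distributions with finite mean [11]. Then $\int\bar F(y)m(u-y)\,dy\le c\,m(u)$. By Cauchy–Schwarz, $\kappa_F=\max\{\mathbb ES,\sqrt{c\,\mathbb ES}\}$ will do.

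Proposition 3.1 now gives the following.

**Proposition 4.1.** *Assume a hazard rate of at most $r$ and (4.2). Under the plan (4.1), with $m^*:=\sup_{u\le t}m(u)$,*
$$\mathbb P(Q(t)\ge s(t))\le e^{-\beta^2/2}\left(e+7r\kappa_F\log\Big(1+\frac{t\,(1+3\sqrt{m^*}/\beta)}{7\kappa_F}\Big)\right).$$

For $t\ge e$ and $m^*\ge1$, the target $\varepsilon$ is thus met throughout $[0,t]$ as soon as
$$\beta^2\ge2\log(1/\varepsilon)+2\log\log(tm^*)+C,$$
where $C$ depends only on $r$ and $\kappa_F$.

### 4.2. Example

The usual reading of the square-root rule is that $\beta$ depends on the target alone. This fails when demand winds down: a backlog formed under a high load can exceed all the safety capacity that is still to come.

**Proposition 4.2.** *Let $S$ be exponential with mean $1$, let $\lambda(u)=Ne^{-u/2}$, and let $t=\lfloor\log N\rfloor$. There is a constant $c>0$ such that, under the plan (4.1) with $\beta^2\le c\log\log N$,*
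$$\mathbb P(Q(t)\ge s(t))\to1\qquad(N\to\infty).$$

By Proposition 4.1, the same probability tends to $0$ if $\beta^2\ge3\log\log N$.

*Proof.* Here $m(u)=2N(e^{-u/2}-e^{-u})$ and $m'=\lambda-m\ge-m/2$. Put $\tilde s:=m+\beta\sqrt m+\beta^2/6+1$. Then $\tilde s\ge s$ and $\tilde s'\ge-\tilde s/2$. Let $B(u)$ be the number in service, and $W:=(B-\tilde s)^+$.

Condition on the whole arrival process. Departures occur at rate $B$, and service starts do not increase $W$. The drift of $e^W$ is therefore at most $\tilde s\,e^W(\frac12-1+e^{-1})$ when $W\ge1$, and at most $\tilde s\,e/2$ otherwise. Both are at most $\tilde s\,(2-e^W/8)$. Hence
$$\mathbb E[e^{W(u)}\mid\mathscr G_0]\le16\quad\text{for all }u.\tag{4.3}$$

Let $K:=\frac12\sqrt{\log\log N}$. For $1\le j\le t$, let $a_j\ge\sqrt N$ be the mean number of arrivals in $(j-1,j]$. Let $E_j$ be the event that this number is at least $a_j+K\sqrt{a_j}$. By the Berry–Esseen inequality, $\mathbb P(E_j)\sim1-\Phi(K)$ uniformly in $j$, with $\Phi$ the standard normal distribution function.

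Take $n:=\lceil K/(1-\Phi(K))\rceil$, which is at most $t$ for large $N$. Then $\sum_{j\le n}\mathbb P(E_j)\sim K$. By independence, some $E_j$ with $j\le n$ occurs with probability tending to $1$.

Fix $j\le n$ and put $v=j-1$. Let $\hat A$ and $\hat D$ denote the compensated arrival and departure processes. Since $m'=\lambda-m$,
$$Q(t)-m(t)=Q(v)-m(v)+\hat A(v,t]-\hat D(v,t]-\int_v^t(B-m)\,du.$$
Because $m(u)\le2a_je^{-(u-j)/2}$, for small $c$ and large $N$ we have
$$(\tilde s-m)(t)+\int_v^t(\tilde s-m)\,du\le\tfrac12K\sqrt{a_j}.$$
On $E_j$ it follows that
$$Q(t)-s(t)\ge\tfrac12K\sqrt{a_j}-|Q_\infty(v)-m(v)|-|\hat A(j,t]|-|\hat D(v,t]|-\int_v^tW\,du.$$
Given $E_j$, each of the four subtracted terms has second moment $O(a_j)$. The first two are independent of $E_j$, and for the last two we condition on $\mathscr G_0$ and use (4.3).

Chebyshev's inequality gives $\mathbb P(Q(t)<s(t)\mid E_j)=O(K^{-2})$. Multiplying by $\mathbb P(E_j)$ and summing over $j\le n$ yields $O(1/K)$, which tends to $0$. $\square$

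## 5. Asymptotics for mixed Poisson input, and implications for staffing

Let $X_1,X_2,\dots$ be i.i.d. copies of $X\ge0$, with mean $\nu>0$. Assume that $M_X(z):=\mathbb E\,e^{zX}$ is finite near $0$, and write $\Lambda_X:=\log M_X$. Fix $\alpha>0$, and put $\Delta:=N^{-\alpha}$ and $\gamma:=\min\{\alpha,1\}$. If $\alpha<1$ we require $\operatorname{Var}X>0$.

Given the $X_i$, the arrivals are Poisson with rate $N\lambda(u)X_i$ in the slot $[(i-1)\Delta,i\Delta)$. The trend $\lambda$ is measurable, with $0<\lambda_-\le\lambda\le\lambda_+<\infty$. Constant $\lambda$ gives the model of [6]. Constant $X$ with $\alpha=1$ gives Poisson input.

Besides (H), we assume $\mathbb ES^{1+p}<\infty$ for some $p>0$. The target $\varepsilon=\varepsilon_N$ tends to $0$, and $L:=\log(1/\varepsilon)$ is in one of two regimes.

- **(M)** *Moderate deviations:* $L=o(N^\gamma)$.
- **(L)** *Large deviations:* $L\asymp N^\gamma$, the function $M_X$ is finite everywhere, and $X$ has a density if $\alpha<1$.

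We fix an arbitrary $t_0>0$, and consider plans with $s=\infty$ on $[0,t_0)$.

Below, $c$ and $C$ are positive constants that do not depend on $N$ or on time. We write $x\asymp y$ for $cy\le x\le Cy$. All estimates hold for large $N$, uniformly over times in $[t_0,\infty)$. The relevant scales are
$$\sigma:=N^{1-\gamma/2},\qquad\theta_N:=\sqrt L/\sigma,$$
which satisfy
$$\sigma^2\asymp N(1+N\Delta),\qquad\theta_N(1+N\Delta)\asymp(L/N^\gamma)^{1/2}.\tag{5.1}$$

### 5.1. The infinite-server system

This subsection follows Bahadur and Rao [1], as do [6, 8]. We include the argument because we need it with a trend and uniformly in time.

With $\tau=e^\theta-1$,
$$\Gamma_u(\theta):=\log\mathbb E\,e^{\theta Q_\infty(u)}=\sum_i\Lambda_X(w_i\tau),\qquad w_i:=N\int_{\text{slot }i\,\cap\,[0,u]}\lambda(v)\bar F(u-v)\,dv.$$
Here $w_i\le CN\Delta$ and $\sum_iw_i\le CN$. Fix $a\in(0,t_0]$ with $\bar F(a)>0$, and call a slot *recent* if it lies in $[u-a,u]$. There are at least $c/\Delta$ recent slots, and each has $w_i\ge cN\Delta$.

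Let $0\le\theta\le B\theta_N$ with $B$ fixed. By (5.1), the arguments $w_i\tau$ tend to $0$ in (M) and stay bounded in (L). Hence
$$\Gamma_u''(\theta)=\sum_i\big(w_ie^\theta\Lambda_X'(w_i\tau)+w_i^2e^{2\theta}\Lambda_X''(w_i\tau)\big)\asymp\sigma^2.\tag{5.2}$$

*The twist.* Define $\theta(u)$ as the solution of
$$\theta\,\Gamma_u'(\theta)-\Gamma_u(\theta)=L.$$
The left-hand side equals $\int_0^\theta y\,\Gamma_u''(y)\,dy$. We claim that the solution exists and that $\theta(u)\asymp\theta_N$. By (5.2), it suffices to show that the left-hand side exceeds $L$ at $\theta=B\theta_N$ for some fixed $B$.

- In (M) this holds because the constants in (5.2) do not depend on $B$.
- In (L) with $\alpha\ge1$ it holds because $\Gamma_u''\ge cN$ on $[0,\infty)$.
- In (L) with $\alpha<1$, the left-hand side is at least $\sum_i\varphi(w_i\tau)\ge cN^\alpha\varphi(cB)$, where $\varphi(z):=z\Lambda_X'(z)-\Lambda_X(z)$. This function increases to $\infty$, since $X$ has no atom at the top of its support.

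From now on $\theta=\theta(u)$. Under the $\theta$-twisted measure $\tilde{\mathbb P}$, the variable $Q_\infty(u)$ has mean $k_u:=\Gamma_u'(\theta)\le CN$ and variance $v_u\asymp\sigma^2$. It is a sum of independent mixed Poisson variables, one per slot, whose third absolute central moments are at most $C(w_i+w_i^3)$. The Lyapunov ratio is therefore $O(N^{-\gamma/2})$.

*The tail.* We next show that, uniformly over integers $k$ with $|k-k_u|\le L^{1/4}/\theta_N$,
$$\mathbb P(Q_\infty(u)\ge k)=\varepsilon\,e^{-\theta(k-k_u)}\,\tilde{\mathbb E}\big[e^{-\theta(Q_\infty(u)-k)};Q_\infty(u)\ge k\big]\sim\frac{\varepsilon\,e^{-\theta(k-k_u)}}{(1-e^{-\theta})\sqrt{2\pi v_u}}.\tag{5.3}$$
The equality is the change of measure. For the equivalence, note that $|k-k_u|=o(\sigma)$ and $\theta\sigma\asymp\sqrt L\to\infty$.

In (M), write the expectation as $\int_0^\infty\theta e^{-\theta y}\,\tilde{\mathbb P}(k\le Q_\infty(u)\le k+y)\,dy$ and apply the Berry–Esseen inequality. The error is $O(N^{-\gamma/2})=o(L^{-1/2})$, and $\theta\to0$, so (5.3) follows.

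In (L), the twisted characteristic function is
$$\prod_j\frac{M_X(w_j\tau+z_j)}{M_X(w_j\tau)},\qquad z_j:=w_je^\theta(e^{\mathrm i\omega}-1).$$
For $x\ge0$ in a compact set and $\operatorname{Re}z\le0$,
$$|M_X(x+z)|\le M_X(x+\operatorname{Re}z)\le M_X(x)\,e^{-c\min\{1,|\operatorname{Re}z|\}}.$$
If $X$ has a density and also $|\operatorname{Re}z|\le1$, then Taylor's theorem and the Riemann–Lebesgue lemma give
$$|M_X(x+z)|\le M_X(x)\,e^{-c\min\{1,(\operatorname{Im}z)^2\}}.$$
For each recent slot, use the first bound if $\alpha\ge1$ or $|\operatorname{Re}z_j|>1$, and the second otherwise. The characteristic function is then at most $\exp(-c\min\{N^\alpha,\sigma^2\omega^2\})$ in modulus, for $|\omega|\le\pi$.

Together with the central limit theorem and Fourier inversion, this bound gives the local limit theorem for $Q_\infty(u)$ under $\tilde{\mathbb P}$. Summing the geometric series yields (5.3).

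*The quantile.* The denominator in (5.3) is of order $\sqrt L$. Hence $s_\varepsilon(u)=k_u-(\frac12\log L+O(1))/\theta$, which lies well inside the range of (5.3). Consequently
$$s_\varepsilon(u)\le CN,\qquad\mathbb E\,e^{\theta(u)(Q_\infty(u)-s_\varepsilon(u))}\le\delta:=C\sqrt L\,\varepsilon.\tag{5.4}$$
Moreover, for each fixed $B$ and uniformly over integers $|j|\le B/\theta_N$,
$$\mathbb P(Q_\infty(u)\ge s_\varepsilon(u)+j)\sim e^{-\theta(u)j}\,\mathbb P(Q_\infty(u)\ge s_\varepsilon(u)).\tag{5.5}$$
Taking $j=-1$ shows that $\mathbb P(Q_\infty(u)\ge s_\varepsilon(u))$ is of order $\varepsilon$, and is asymptotic to $\varepsilon$ if $\theta_N\to0$.

### 5.2. Accumulated overflow

Consider the plan that equals $s_\varepsilon$ from $t_0$ on. For $u\ge t_0$ put
$$Z(u):=\theta(u)\big(Y(u)-s_\varepsilon(u)\big),\qquad\zeta(u):=(Z(u)+1)^+.$$
For $u<t_0$ put $Z(u):=-\infty$, $\zeta(u):=0$ and $\theta(u):=\theta_N$. By Proposition 2.1 and (5.4), $\mathbb E\,e^{Z(u)}\le\delta$.

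*Two time points.* We first show that, for some $c_0>0$ and all $u<t$,
$$\mathbb E\,e^{(Z(u)+Z(t))/2}\le C\delta\,e^{-c_0L\min\{t-u,1\}}.\tag{5.6}$$
We may assume $u\ge t_0$. By Proposition 2.1 and Cauchy–Schwarz given $\mathscr G_0$, replacing $Y$ by $V$ at both times can only increase the left-hand side.

Let $\psi_u(v):=(e^{\theta(u)}-1)\bar F(u-v)\mathbf 1\{v\le u\}$. Let $x_i$, $y_i$ and $d_i$ be the integrals over slot $i$ of $N\lambda\psi_u$, of $N\lambda\psi_t$ and of $\frac12N\lambda(\sqrt{1+\psi_u}-\sqrt{1+\psi_t})^2$, respectively. Then
$$\log\mathbb E\,e^{(\theta(u)V(u)+\theta(t)V(t))/2}=\sum_i\Lambda_X\big(\tfrac12(x_i+y_i)-d_i\big).$$
We compare this with $\frac12\sum_i(\Lambda_X(x_i)+\Lambda_X(y_i))=\frac12\Gamma_u(\theta(u))+\frac12\Gamma_t(\theta(t))$. On the interval of length $l:=\min\{t-u,a\}$ ending at $t$, we have $\psi_u=0$ and $\psi_t\asymp\theta_N$.

- If $\alpha\ge1$, convexity and $\Lambda_X'\ge\nu$ show that the first sum is smaller by at least $\nu\sum_id_i\ge cN\theta_N^2\,l=cL\,l$.
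- If $\alpha<1$, the bound $\Lambda_X''\ge c$ shows that it is smaller by at least $c\sum_i(x_i-y_i)^2\ge c(l/\Delta-2)(N\Delta\theta_N)^2\ge cL\,l-C$.

Together with (5.4), this proves (5.6).

*The fluid queue.* Fix $t\ge t_0$ and put
$$T(x):=\int_{(0,x]}\zeta(t-y)\,\mu(dy),\qquad\rho:=\sup_{x\ge0}\big(T(x)-\mu(0,x]/L\big).$$
Let $C_1$ be an upper bound on $\theta_N/\theta(u)$. Apply Proposition 2.2 with the constants $g=C_1/(L\theta_N)$ and $h=C/(L\theta_N)$. Since $\theta(u)h\le1$, we have $\xi\le C_1\zeta/\theta_N$. Therefore
$$\theta(t)\big(Q(t)-Y(t)\big)\le C(\rho+1/L).\tag{5.7}$$
The goal of this subsection is to show that, for every $\eta>0$,
$$\rho\le T(L^4)\le\eta L\quad\text{outside an event of probability }o(\varepsilon).\tag{5.8}$$

*Short and intermediate horizons.* Let $x\ge1$ and $y\ge C\sqrt L$. Use the bound
$$\zeta\le\sqrt L\,\mathbf 1\{Z>-1\}+(Z+1-\sqrt L)^+,$$
in which the last term has mean at most $\delta e^{-\sqrt L}$.

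If $T(x)\ge y$, then either the last term contributes at least $y/2$, or the set of lags in $(0,x]$ at which $Z>-1$ has $\mu$-measure at least $y/(2\sqrt L)$. In the latter case, the pairs of such lags that are at least $1$ apart have $\mu\otimes\mu$-measure at least $y^2/(8L)$. Markov's inequality and (5.6) give
$$\mathbb P(T(x)\ge y)\le C\delta\left(\frac xy\,e^{-\sqrt L}+\frac{Lx^2}{y^2}\,e^{-c_0L}\right).\tag{5.9}$$
In particular, $\mathbb P(T(L^4)\ge\eta L)=o(\varepsilon)$.

If $\rho>T(L^4)$, then $T(x)>\mu(0,x]/L$ for some $x>L^4$. Hence $T(x_j)\ge cx_j/L$ for one of the horizons $x_j:=2^jL^4$, $j\ge1$. By (5.9), the horizons with $j\le L^2$ together contribute probability $o(\varepsilon)$.

*Long horizons.* Let $x=x_j$ with $j>L^2$. For each $u\ge t_0$, let $v=v(u)$ be the largest multiple of $\Delta$ not exceeding $u-\sqrt x$. Split $U(u)=U^{\rm old}+U^{\rm new}$ according to whether $b_i\le v$, and split $V(u)=V^{\rm old}+V^{\rm new}$ according to whether $t_i\le v$. With $\theta=\theta(u)$, write $Z=Z'+Z''$, where
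$$Z'(u):=\theta\big(U^{\rm new}+V^{\rm new}+\mathbb EV^{\rm old}-s_\varepsilon(u)\big),\qquad Z''(u):=\theta\big(U^{\rm old}+V^{\rm old}-\mathbb EV^{\rm old}\big).$$

To bound $Z''$, we first count service starts. Consider an interval of length $a$ after $t_0$. The customers who start in it and have $S_i>a$ are in service simultaneously, so by (5.4) there are at most $CN$ of them. Since $S_i$ is independent of $b_i$, the expected number of starts in the interval is at most $CN/\bar F(a)$. Before $t_0$, the starts are the arrivals. So every unit interval contains at most $CN$ starts in expectation.

By (2.1), $U^{\rm old}$ is at most the martingale sum $\sum_{b_i\le v}(\mathbf 1\{b_i+S_i>u\}-\bar F(u-b_i))$. Its second moment is at most
$$CN\sum_{k\ge0}\bar F(\sqrt x+k)\le CNx^{-p/2}.$$
Conditioning on the rates also gives
$$\operatorname{Var}V^{\rm old}\le CN(1+N\Delta)\int_{\sqrt x}^\infty\bar F(y)\,dy\le C\sigma^2x^{-p/2}.$$
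Hence $\mathbb E\,Z''(u)^+\le C\sqrt L\,x^{-p/4}$.

For $Z'$, let $\mathscr F_v$ be generated by the arrivals up to time $v$ and by the pairs $(b_i,S_i)$ with $b_i\le v$. The number $n$ of such pairs is a stopping time for $(\mathscr G_k)$, and $\mathscr F_v\subset\mathscr G_n$. As in Section 2.1, $\mathbb E[e^{\theta U^{\rm new}}\mid\mathscr G_n]=1$.

The variable $V^{\rm new}$ is $\mathscr G_0$-measurable. It is independent of $\mathscr F_v$, because $v$ is a slot boundary. By Jensen's inequality,
$$\mathbb E[e^{Z'(u)}\mid\mathscr F_v]\le e^{-\theta s_\varepsilon(u)}\,\mathbb E\,e^{\theta V^{\rm old}}\,\mathbb E\,e^{\theta V^{\rm new}}\le\delta.$$
So $\zeta'(u):=(Z'(u)+1)^+$ has conditional mean at most $\delta$ and a bounded second moment. It is $\mathscr F_u$-measurable, because customers with $b_i>u$ contribute nothing to $U(u)$. The variables $\zeta'(u)-\mathbb E[\zeta'(u)\mid\mathscr F_{v(u)}]$ are therefore uncorrelated at distances above $\sqrt x+1$. Their integral over a horizon $x$ has variance at most $Cx^{3/2}$.

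Now use $\zeta\le\zeta'+(Z'')^+$ and $\delta=o(1/L)$. The inequalities of Chebyshev and Markov give
$$\mathbb P(T(x)\ge cx/L)\le CL^2\big(x^{-1/2}+x^{-p/4}\big).$$
The sum over $j>L^2$ is $O(L^22^{-cL^2})=o(\varepsilon)$. This completes the proof of (5.8).

### 5.3. Exact asymptotics

From here on, $\theta=\theta(t)$ and $K:=12\log L$. We proceed in three steps.

*Step 1: on the delay event, $Q(t)-Y(t)$ is small.* Put
$$J(y):=\big(Z(t-y)+Z(t)+c_0L\min\{y,1\}-K\big)^+.$$
By (5.6) and the inequality $z^+\le e^{z/2}$, we have $\mathbb EJ(y)\le C\delta L^{-6}$. Hence $\int_{(0,L^4]}J\,d\mu\le1/L$ outside an event of probability $C\delta/L=o(\varepsilon)$. Suppose that this bound and (5.8) hold, and that $Q(t)\ge s_\varepsilon(t)$.

Let $z:=(-Z(t))^+$. By (5.7),
$$z\le\theta(Q(t)-Y(t))\le C(\rho+1/L)\le C(\eta L+1).$$
Choose $\eta$ so small that $z+K+1\le c_0L$. Then for all $y>0$,
$$\zeta(t-y)\le J(y)+(z+K+1-c_0Ly)^+.$$
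Integrating, and using $\mu(0,y]\le ry$, gives $\rho\le T(L^4)\le C(z+K)^2/L$. Thus
$$z\le\theta(Q(t)-Y(t))\le C_2(z+K)^2/L,$$
with $C_2$ independent of $\eta$. For small $\eta$ we have $C_2(z+K)/L\le\frac12$, and this forces $z\le K$.

With $y^*:=4C_2K^2/(L\theta)$, we conclude that
$$\mathbb P\big(Q(t)\ge s_\varepsilon(t),\ Q(t)-Y(t)>y^*\big)=o(\varepsilon).\tag{5.10}$$

*Step 2: on the delay event, $Q(t)-Q_\infty(t)$ is small.* Call customer $i$ *late* if $t_i+S_i\le t<b_i+S_i$. The number of late customers is $D:=Q(t)-Q_\infty(t)$.

Given $\mathscr G_0$, change measure with the density $e^{\theta U(t)}$. Under the new measure, the conditional probability given $\mathscr G_{i-1}$ that customer $i$ is late equals
$$e^\theta\,\frac{\bar F(t-b_i)-\bar F(t-t_i)}{1+\tau\bar F(t-b_i)}\le e^\theta\chi_i,$$
with $\chi_i$ as in (2.2) for $u=t$. The inequality follows from $\log y\ge1-1/y$ and $\tau\ge\theta$.

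Each $\chi_i$ is $\mathscr G_{i-1}$-measurable. So the expected number of late customers $i$ with $\chi_1+\dots+\chi_i\le y^*$ is at most $e^\theta y^*$ under the new measure. By (2.2) and (5.4),
$$\mathbb E\big[e^{Z(t)}D;\ Q(t)-Y(t)\le y^*\big]\le\delta\,e^\theta y^*.$$
If $Q(t)\ge s_\varepsilon(t)$ and $Q(t)-Y(t)\le y^*$, then $Z(t)\ge-\theta y^*\ge-1$. Markov's inequality and (5.10) now give, for each fixed $\eta\in(0,1)$,
$$\mathbb P\big(Q(t)\ge s_\varepsilon(t),\ D\ge\eta/\theta_N\big)\le\frac{C\delta K^2}{\eta L}+o(\varepsilon)=o(\varepsilon).\tag{5.11}$$

*Step 3: comparison of the tails.* Raising the plan decreases both $Q(t)$ and $D$, so (5.11) holds for every plan $s\ge s_\varepsilon$. For such a plan,
$$\mathbb P\big(Q(t)\ge s(t)>Q_\infty(t)\big)\le\mathbb P\big(s(t)-\eta/\theta_N<Q_\infty(t)<s(t)\big)+o(\varepsilon).$$
By (5.5), the probability on the right is at most $(C\eta+o(1))\varepsilon$ if $s(t)\le s_\varepsilon(t)+B/\theta_N$. Otherwise it is at most $Ce^{-cB}\varepsilon$. Letting $\eta\downarrow0$ and $B\to\infty$, we arrive at the second main result.

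**Proposition 5.1.** *Consider the mixed Poisson input of this section, in regime (M) or (L). Assume (H) and $\mathbb ES^{1+p}<\infty$ for some $p>0$. Then, uniformly over plans with $s=\infty$ on $[0,t_0)$ and $s\ge s_\varepsilon$ on $[t_0,\infty)$,*
$$\sup_{t\ge t_0}\big|\mathbb P(Q(t)\ge s(t))-\mathbb P(Q_\infty(t)\ge s(t))\big|=o(\varepsilon).$$
*For the plan $s_\varepsilon$ itself, the ratio of the two probabilities tends to $1$ uniformly in $t\ge t_0$. In regime (M), and in regime (L) with $\alpha<1$, both probabilities are $(1+o(1))\varepsilon$.*

*Remark 2.* The opening level need not be infinite. The queue is unaffected unless the number of arrivals in $[0,t_0)$ reaches that level. For a sufficiently large multiple of $N$, the Chernoff bound shows that this has probability $o(\varepsilon)$. ◇

### 5.4. Implications for staffing

Call a plan *feasible* if its delay probability is at most $\varepsilon$ at every $t\ge t_0$. Since $Q\ge Q_\infty$, a feasible plan is at least $s_\varepsilon$ at all these times.

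Conversely, fix $\eta>0$. By (5.5) and Proposition 5.1, the plan $s_\varepsilon+\lceil\eta/\theta_N\rceil$ has delay probability at most $(e^{-c\eta}+o(1))\varepsilon$. In regime (L) with $\alpha\ge1$ we have $\theta_N\asymp1$, so for small $\eta$ this adds a single server. This answers the question raised in [6].

**Proposition 5.2.** *Under the assumptions of Proposition 5.1, every feasible plan is at least $s_\varepsilon$ on $[t_0,\infty)$. For each $\eta>0$ and large $N$, the plan $s_\varepsilon+\lceil\eta/\theta_N\rceil$ is feasible. In regime (L) with $\alpha\ge1$, the plan $s_\varepsilon+1$ is feasible for large $N$.*

For comparison, the safety margin $s_\varepsilon-\mathbb EQ_\infty$ is of order $L/\theta_N$, by (5.2).

Finally, consider the setting of the numerical experiments in [6]: regime (L) with $\alpha=1$ and $\lambda\equiv1$. Let $L/N\to I\in(0,\infty)$. The equation defining $\theta(t)$ says that $k_t=\min_{\theta>0}(L+\Gamma_t(\theta))/\theta$. Passing from Riemann sums to integrals, $s_\varepsilon(t)/N$ converges for each $t\ge t_0$ to
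$$a_F(t):=\min_{\theta>0}\frac1\theta\left(I+\int_0^t\Lambda_X\big((e^\theta-1)\bar F(x)\big)\,dx\right).$$

Let $F_2$ be larger than $F_1$ in the convex order. Then $\int_0^x(\bar F_1-\bar F_2)\,dy\ge0$ for all $x$. By convexity,
$$\Lambda_X(\tau\bar F_1)-\Lambda_X(\tau\bar F_2)\ge\tau\Lambda_X'(\tau\bar F_2)\,(\bar F_1-\bar F_2).$$
If $\operatorname{Var}X>0$, this inequality is strict wherever the two tails differ. The factor $\Lambda_X'(\tau\bar F_2(x))$ is nonnegative and nonincreasing in $x$, so the right-hand side has a nonnegative integral over $[0,t]$. This is the classical majorization argument, and it gives the following.

**Proposition 5.3.** *In this setting, let $F_1$ and $F_2$ satisfy the assumptions of Proposition 5.1, with $F_2$ larger than $F_1$ in the convex order. For each $t\ge t_0$, the smallest value that a feasible plan can take at time $t$ is $Na_{F_i}(t)+o(N)$, and $a_{F_2}(t)\le a_{F_1}(t)$. The inequality is strict if $\operatorname{Var}X>0$ and $F_1\ne F_2$ on a subset of $[0,t]$ of positive measure.*

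*Remark 3.* The deterministic, exponential and Pareto(2) distributions of [6] increase in the convex order when their means are equal. The ranking found there for the proxy therefore holds in the many-server queue, for large $N$ and with the target enforced at all times. Earlier examples in which variability improves performance are due to Wolff [15] and Whitt [14]. ◇

## 6. Conclusion

We have quantified how much earlier congestion adds to the delay probability under infinite-server staffing. For arbitrary input and a constant twist, it costs at most a logarithmic factor over the Chernoff bound, and this order is attained. For Poisson input, a declining load can force the safety factor to grow at an iterated-logarithm rate. For resampled rates with a trend bounded away from zero and infinity, earlier congestion is asymptotically negligible over an infinite horizon.

Several cases remain open.

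- Condition (H) excludes non-lattice distributions with an unbounded hazard rate, such as the uniform distribution.
- Gamma-distributed rates are covered in regime (M), but not in regime (L).
- Proposition 5.1 does not treat the quantile rule during the opening period.
- The constants in Propositions 4.1 and 4.2 do not match, and it would be interesting to find the exact iterated-logarithm threshold.
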